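# The Exact Cost of Lanczos Truncation in Riemannian Cubic Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Cubic regularization is a standard second-order technique for non-convex optimization over manifolds. It reaches a gradient norm of $\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations when its subproblems are solved accurately, and in $\mathcal O(\epsilon^{-2})$ iterations under a Cauchy condition alone. A practical solver lies between these cases, since it runs the Lanczos method for at most $l$ steps. We determine the worst-case iteration number of the resulting algorithm. With the inner stopping test used by Deng and Mu, on a manifold of dimension $D\ge6$ and for $2\le l<D$, it is

$$\Theta\left(\min\{\epsilon^{-2},\,l^{-3}\epsilon^{-6}\}+\epsilon^{-3/2}\right).$$

The constants are uniform over all Grassmann manifolds. Thus $\epsilon^{-4/3}$ Lanczos steps per iteration guarantee no more than a single Cauchy step. For the other standard stopping test, the complexity jumps from $\epsilon^{-2}$ to $\epsilon^{-3/2}$ when $l$ is of order $\epsilon^{-1}$. Without a test, it is $\Theta(\epsilon^{-2})$ even for $l=D-1$. The lower bounds use exact derivatives, while the upper bounds allow subsampled ones.

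## 1 Introduction

Learning tasks such as principal component analysis and matrix completion search for a subspace, and so lead to non-convex problems on Grassmann manifolds. Riemannian gradient descent finds a point with gradient norm at most $\epsilon$ in $\mathcal O(\epsilon^{-2})$ iterations [6]. Cubic regularization [10, 18] lowers this to $\mathcal O(\epsilon^{-3/2})$, and the same rate holds on manifolds [1].

To handle large finite sums, Deng and Mu [12] combine Riemannian cubic regularization with subsampling in an algorithm named Inexact Sub-RN-CR. They give two complexity bounds, which differ in what is asked of the subproblem solution. Their Theorem 3 asks for Cauchy and eigenstep decrease, and has order $\epsilon^{-2}$ in the gradient tolerance. Their Theorem 4 also asks for a small model gradient, and has order $\epsilon^{-3/2}$. Their main solver is the Lanczos method, and for large problems they recommend a Krylov subspace of dimension $l$ below the manifold dimension $D$. This raises the question of how far the first bound can be pushed towards the second for a given $l$.

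Much is known about a single subproblem. Carmon and Duchi [7] prove matching bounds on the optimality gap of Krylov solutions, and Gould and Simoncini [15] bound their residuals. Non-convex analyses that attain the optimal outer rate typically continue the solver until an accuracy condition holds [1, 10, 13, 17], or fall back on the full space [4]. A depth of $\tilde{\mathcal O}(\epsilon^{-1/4})$ suffices for a different algorithm that uses randomization and a final accurate solve [8]. The closest work on a prescribed depth is by Jiang et al. [16]. For convex objectives they obtain an error of $\mathcal O(1/(lk)+1/k^2)$ after $k$ iterations, so the guarantee improves steadily with $l$.

Regarding lower bounds, Cartis, Gould and Toint [9, 11] construct slow examples for steepest descent and for accurately solved cubic regularization. These examples are Euclidean, and their iterates travel an unbounded distance as $\epsilon\to0$. To our knowledge, no earlier result determines how the outer iteration number depends on $l$ for non-convex objectives, even in Euclidean spaces.

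We determine this dependence and present it in Theorems 1 and 2. Corollary 1 gives an instance that needs order $\epsilon^{-2}$ iterations with $l$ Lanczos steps and a bounded number with $l+1$. It follows that both exponents of $\epsilon$ in [12] are attained on Grassmann manifolds. Proposition 1 shows that a looser stopping test has a better guarantee.

The proofs borrow several ideas. Prescribing the iterates and then interpolating follows [9]. Two-step oscillation of restarted Krylov methods goes back to Akaike [2] and Forsythe [14]. Letting a function decrease along a fractal arc of critical points is due to Whitney [20], and we take the arc from Assouad [3]. The residual estimate uses the classical Turán determinant of a three-term recurrence, and the upper bound uses a polynomial comparison as in [7].

## 2 Notations and Preliminaries

Let $\mathcal M$ be a complete Riemannian manifold of dimension $D\ge6$ with a retraction $R$. Norms of linear and multilinear maps are operator norms.

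### 2.1 Inexact Sub-RN-CR with a Capped Lanczos Solver

The algorithm has parameters $\sigma_0,\epsilon_\sigma>0$, $\gamma>1$ and $0<\tau<1$. Given approximations $G_k$ and $H_k$ of the gradient and the Hessian at $x_k$, with $H_k$ self-adjoint, it forms the model

$$m_k(\eta)=f(x_k)+\langle G_k,\eta\rangle+\tfrac12\langle\eta,H_k\eta\rangle+\tfrac{\sigma_k}{3}\|\eta\|^3$$

and computes a step $\eta_k$. The iteration is successful if

$$f(x_k)-f(R_{x_k}(\eta_k))\ge\tau\,\bigl(m_k(0)-m_k(\eta_k)\bigr).$$

In that case $x_{k+1}=R_{x_k}(\eta_k)$ and $\sigma_{k+1}=\max(\sigma_k/\gamma,\epsilon_\sigma)$. Otherwise $x_{k+1}=x_k$ and $\sigma_{k+1}=\gamma\sigma_k$.

For a model $m$ with data $(g,H,\sigma)$, let $s_j$ minimize $m$ over $\mathcal K_j=\operatorname{span}\{g,Hg,\dots,H^{j-1}g\}$, and let $r_j=\|\nabla m(s_j)\|$. The *Lanczos solver with cap $l$* returns $s_j$ for the first $j$ such that $j=l$, or $r_j=0$, or a stopping test holds. We consider the solver with no test and with each of the following tests:

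$$\text{(A)}\ \ r_j\le\kappa_\theta\min(1,\|s_j\|)\|g\|,\qquad\qquad\text{(B)}\ \ r_j\le\theta\|s_j\|^2 .$$

Here $0<\kappa_\theta<1$ and $\theta>0$. Test A is used in [10, 12, 17], and Test B in [1, 5]. The pseudo code of Algorithm 2 in [12] is Test A with $l=D$.

### 2.2 Manifolds and Objective Functions

Since $l<D$ may grow as $\epsilon\to0$, we need constants that do not depend on $D$.

**Definition 1 (Regularity).** Given $\Gamma\ge1$, the pair $(\mathcal M,R)$ is *$\Gamma$-regular* if the following hold.

- (R1) For all $x$ and $\eta$, $R_x(\eta)=\operatorname{Exp}_x(\eta')$ for some $\eta'$ with $\|\eta'-\eta\|\le\Gamma\min(\|\eta\|,\|\eta\|^3)$.
- (R2) There is a chart $x=(p,z)\in\mathbb R^4\times\mathbb R^{D-4}$, with $|p|,|z|<1/\Gamma$, whose metric matrix $Q$ satisfies $\frac12I\preceq Q\preceq2I$ and $Q(p,0)=Q_0(p)\oplus I$. The first two derivatives of $Q$ are bounded by $\Gamma$.
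- (R3) On this chart there is a continuous map $v$ with $R_x(v(x,x'))=x'$ and $|v(x,x')-(x'-x)|\le\Gamma|x'-x|^2$.

**Lemma 1 (Regular Manifolds).** *Every complete manifold with its exponential map, and every compact manifold with a smooth second-order retraction, is $\Gamma$-regular for some $\Gamma$. One absolute $\Gamma$ serves for all Euclidean spaces and for all Grassmann manifolds with the SVD retraction of [12].*

The proof is in Appendix B.

Let $\mathcal F_L$ contain the $C^2$ functions with $|f|,\|\operatorname{grad}f\|,\|\operatorname{Hess}f\|\le L$ whose Hessian is $L$-Lipschitz under parallel transport along geodesics. We write $c,C$ for positive constants that depend only on $\Gamma$, $L$ and the algorithm parameters. They never depend on $\epsilon$, $l$ or $D$. The symbols $\mathcal O$ and $\asymp$ have the same uniformity.

Every $f\in\mathcal F_L$ satisfies

$$\begin{aligned}\bigl|f(R_x(\eta))-f(x)-\langle\operatorname{grad}f(x),\eta\rangle-\tfrac12\langle\eta,\operatorname{Hess}f(x)\eta\rangle\bigr|&\le C\|\eta\|^3,\\ \|\operatorname{grad}f(R_x(\eta))\|-\|\operatorname{grad}f(x)+\operatorname{Hess}f(x)\eta\|&\le C\|\eta\|^2 .\end{aligned}\tag{1}$$

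For the exponential map this follows from Proposition 2 of [1]. In general, apply that case to $\eta'$ and use (R1), which also gives $\|\eta'-\eta\|\le\Gamma\|\eta\|^2$.

**Condition 1 (Approximation Errors).** For all $k$,

$$\|G_k-\operatorname{grad}f(x_k)\|\le L\epsilon^{4/3},\qquad\|H_k-\operatorname{Hess}f(x_k)\|\le L\epsilon^{2/3}.$$

For small $\epsilon$, these tolerances are looser than those in Assumption 7 of [12], which have orders $\epsilon^2$ and $\epsilon$.

**Definition 2 (Worst-case Iteration Number).** $N(\epsilon,l)$ is the supremum of $\min\{k:\|G_k\|\le\epsilon\}$ over all $f\in\mathcal F_L$, all starting points and all approximations satisfying Condition 1.

Inexact Sub-RN-CR cannot meet its optimality test before this index, whatever its Hessian tolerance. We do not study the later iterations in which it sets $G_k$ to zero, since they have no Krylov subspace.

## 3 Proposed Construction

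In this section $\sigma=1$, and the constants do not depend on $L$.

### 3.1 A Hard Subproblem

We seek a subproblem whose truncated solution leads to a rotated copy of the same subproblem. Over a distance $\lambda$, a function with a Lipschitz Hessian may deviate from its quadratic expansion by $\lambda^3$ in value, $\lambda^2$ in gradient and $\lambda$ in Hessian. The next definition allows errors of these sizes.

**Definition 3 (Repeatable Step).** Let $m$ be the model on $\mathbb R^D$ with data $(g,H,1)$. A vector $y$ is *repeatable at scale $\lambda$* if there are

- an orthogonal splitting $\mathbb R^D=W\oplus Z$ with $\dim W=4$,
- a symmetric map $A$ of $Z$ with $\|A\|\le4$,
- an orthogonal involution $J$ of $Z$ commuting with $A$, and a vector $z\in Z$,

such that $\|y_W\|\ge\lambda$ and

$$\begin{gathered}\|H-0\oplus A\|+\|z\|+\|y\|\le C\lambda,\qquad\|g-Az\|+\|y_Z-(Jz-z)\|\le C\lambda^2,\\ 0<m(0)-m(y)\le C\lambda^3 .\end{gathered}$$

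Such a step oscillates between $z$ and $Jz$ while advancing in $W$.

**Lemma 2 (Hard Subproblem).** *Fix $\theta>0$. Let $2\le l<D$ and $\epsilon,\nu,\delta>0$, and put $\lambda=\max(\nu,\epsilon^{2/3})$. Suppose that $\lambda$ is sufficiently small and*

$$16\epsilon\le\nu,\qquad l\delta^2\le\nu,\qquad\delta\le\min\{\nu^2/(4\epsilon),\ \lambda\nu^{1/4}\}.\tag{2}$$

*Then there are $g$ and $H$, with $\|g\|=\epsilon$ and a maximal Krylov subspace of dimension $l+1$, such that $s_l$ is repeatable at scale $\lambda$. Moreover, each $j<l$ satisfies one of the following:*

1. *$r_j\ge\delta\|s_j\|/9$ and $\|s_j\|\le6\nu$;*
2. *$r_j>\max(\epsilon\|s_j\|,\theta\|s_j\|^2)$.*

We provide the proof in Appendix C. The matrix $H$ is tridiagonal. Most of it is a discrete Laplacian with a slowly decreasing diagonal, which keeps the residual above the stopping threshold. The last few rows lengthen the step to order $\lambda$ and restore the residual to exactly $\epsilon$.

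### 3.2 Repetition on a Manifold

To repeat the step $\lambda^{-3}$ times, the iterates must travel a distance of order $\lambda^{-2}$. The four dimensions of $W$ allow this path to be folded into a fixed chart.

**Lemma 3 (Repetition).** *Let $(\mathcal M,R)$ be $\Gamma$-regular, and let $y$ be repeatable at a sufficiently small scale $\lambda$. There are $f\in\mathcal F_C$, points $x_0,\dots,x_K$ with $K\ge c\lambda^{-3}$, and linear isometries $U_k:\mathbb R^D\to T_{x_k}\mathcal M$ such that, for $k<K$,*

$$\begin{gathered}\operatorname{grad}f(x_k)=U_kg,\qquad\operatorname{Hess}f(x_k)=U_kHU_k^{-1},\\ x_{k+1}=R_{x_k}(U_ky),\qquad f(x_k)-f(x_{k+1})=m(0)-m(y).\end{gathered}$$

*The points and the support of $f$ lie in the part $|p|,|z|\le1/(2\Gamma)$ of the chart.*

The proof is deferred to Appendix D.

## 4 Convergence Analysis

### 4.1 Supporting Lemma

The upper bounds rest on the fact that a stopping test can keep failing only if the step grows.

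**Lemma 4 (Length of a Stagnation).** *Suppose that $\epsilon\le\|g\|\le C$, $\|H\|\le C$ and $c\le\sigma\le C$, where $\epsilon\le1$.*

1. *If Test A fails for $j=1,\dots,l$, then $\|s_l\|\ge c\,l\epsilon^2$.*
2. *If Test B fails for $j=1,\dots,l$, then $l\le C/\epsilon$.*

Its proof is in Appendix E. No condition number or eigenvector overlap enters these estimates.

### 4.2 Main Results

In the results below, $(\mathcal M,R)$ is $\Gamma$-regular, $D\ge6$, $L\ge L_0$ and $\epsilon\le\epsilon_0$. Here $L_0$ depends only on $\Gamma$ and the algorithm parameters, and $\epsilon_0$ depends on these and on $L$.

**Theorem 1 (Exact Complexity under Test A).** *For $2\le l<D$,*

$$N(\epsilon,l)\asymp\begin{cases}\epsilon^{-2},&l\le\epsilon^{-4/3},\\ l^{-3}\epsilon^{-6},&\epsilon^{-4/3}\le l\le\epsilon^{-3/2},\\ \epsilon^{-3/2},&l\ge\epsilon^{-3/2},\end{cases}$$

*while $N(\epsilon,D)\asymp\epsilon^{-3/2}$.*

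**Theorem 2 (Complexity under Test B and without a Test).** *Let $2\le l<D$.*

1. *Under Test B, $N(\epsilon,l)\asymp\epsilon^{-2}$ if $l\le c/\epsilon$, and $N(\epsilon,l)\asymp\epsilon^{-3/2}$ if $l\ge C/\epsilon$.*
2. *Without a test, $N(\epsilon,l)\asymp\epsilon^{-2}$.*

*In both cases $N(\epsilon,D)\asymp\epsilon^{-3/2}$.*

All the lower bounds are attained with exact derivatives and with every counted iteration successful. Taking identical summands $f_i=f$, they apply to finite sums with any batch sizes.

**Corollary 1 (One Missing Step).** *Use Test A and exact derivatives, and let $2\le l<D$ with $l\le\epsilon^{-4/3}$. There are $f\in\mathcal F_L$ and a starting point for which the gradient condition takes at least $c\epsilon^{-2}$ iterations with cap $l$, and at most $C$ iterations with any larger cap.*

The proofs are provided in Appendix F.

The repeated steps in Corollary 1 satisfy Assumptions 1 and 3 of [12], with a constant eigenstep quality factor. Therefore the term $\epsilon^{-2}$ in Theorem 3 of [12] cannot be improved, and the model gradient condition, Assumption 2, cannot be dropped from Theorem 4 of [12].

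Lemma 2 of [12] asserts that Assumption 2 holds after $l<D$ Lanczos steps. Read as a statement about a prescribed depth, this is false. Minimization over $\mathcal K_l$ annihilates only the projection of $\nabla m$ onto $\mathcal K_l$, and our example has $r_l=\|g\|$.

### 4.3 Computational Complexity Analysis

Every slow iteration built from Lemma 2 uses $l$ Hessian-vector products. Under Test A with $l\asymp\epsilon^{-4/3}$, the total is therefore of order $\epsilon^{-10/3}$. The cause is that the test rejects steps whose residual is already far below the outer tolerance, after which the residual grows again. Accepting those steps removes the effect.

**Proposition 1 (A Looser Test).** *If the solver also stops whenever $r_j\le\epsilon/2$, then for every $l\ge1$,*

$$N(\epsilon,l)\le C\left(\epsilon^{-2}/l+\epsilon^{-3/2}\right).$$

With this change, a cap of order $\epsilon^{-1/2}$ gives the optimal iteration number, as compared to $\epsilon^{-3/2}$ under Test A and $\epsilon^{-1}$ under Test B. The proof is in Appendix F.1.

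## 5 Conclusion

We have determined the worst-case cost of capping the Lanczos solver in Riemannian cubic regularization. Under both standard stopping tests, the guarantee stays at the Cauchy rate until the cap reaches the manifold dimension or a large power of $1/\epsilon$.

The examples are worst-case constructions in exact arithmetic. They require $L$ to be large relative to the floor $\epsilon_\sigma$, which is set to $10^{-18}$ in [12], so they do not cover a regularization weight held above the Lipschitz constant. That regime, the cases $D\le5$ and $l=1$, and the sharpness of Proposition 1 are not settled here.

## A Appendix: Properties of the Lanczos Solutions

We collect some standard facts. After choosing the signs of the Lanczos vectors, $g=-\|g\|e_1$ and $\mathcal K_j=\operatorname{span}\{e_1,\dots,e_j\}$. The compression of $H$ to $\mathcal K_j$ is a tridiagonal matrix $T_j$ with diagonal entries $\alpha_i$ and off-diagonal entries $-\beta_i<0$.

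By Theorem 3.1 of [10, Part I], $y$ minimizes $m$ over $\mathcal K_j$ if and only if

$$(T_j+\mu I)y=\|g\|e_1,\qquad T_j+\mu I\succeq0,\qquad\mu=\sigma\|y\|.\tag{3}$$

A null vector of $T_j+\mu I$ would be orthogonal to $e_1$, which the three-term recurrence forbids. So the matrix is positive definite. Its inverse has positive entries, because its off-diagonal entries $-\beta_i$ are negative.

The norm of $(T_j+\mu I)^{-1}e_1$ decreases in $\mu$, so the minimizer $y=s_j$ is unique. We write $\mu_j=\sigma\|s_j\|$. Then $y$ has positive entries, and

$$r_j=\beta_jy_j,\qquad m(0)-m(y)=\tfrac12\|g\|y_1+\tfrac\sigma6\|y\|^3.\tag{4}$$

The norms $\|s_j\|$ are non-decreasing. Indeed, the first $j$ entries of $s_{j+1}$ dominate those of $\|g\|(T_j+\mu_{j+1}I)^{-1}e_1$. If $\mu_{j+1}<\mu_j$, the latter vector is longer than $s_j$, a contradiction.

## B Appendix: Proof of Lemma 1

Take a chart with $Q(0)=I$, and split $Q(p,0)$ into blocks $Q_{ab}$. With $S=Q_{22}-Q_{21}Q_{11}^{-1}Q_{12}$, substitute

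$$(p,z)\mapsto\bigl(p-Q_{11}^{-1}Q_{12}S^{-1/2}z,\ S^{-1/2}z\bigr).$$

The new metric at $z=0$ is $Q_{11}\oplus I$. The substitution has derivative $I$ at the origin. Its first three derivatives are controlled by those of $Q$ independently of $D$, since inverses and square roots near $I$ are given by power series. Hence (R2) holds on a ball of controlled radius.

The inverse function theorem gives (R3) locally, and this property survives the substitution. Property (R1) is trivial for the exponential map. For a smooth second-order retraction on a compact manifold, $\operatorname{Exp}_x^{-1}R_x(\eta)=\eta+\mathcal O(\|\eta\|^3)$ for small $\eta$. For the remaining $\eta$, take $\eta'$ along a minimizing geodesic.

The Euclidean case is immediate. On a Grassmann manifold, use the chart $X\mapsto\operatorname{span}\binom IX$ with the Frobenius norm. Put $P=(I+X^TX)^{-1}X^T$ and $E=X'-X$. Then

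$$\begin{gathered}\|V\|_X^2=\operatorname{tr}\bigl[(I+X^TX)^{-1}V^T(I+XX^T)^{-1}V\bigr],\\ R_X(V)=X+V(I-PV)^{-1},\qquad v(X,X')=E(I+PE)^{-1}.\end{gathered}$$

The Frobenius norm is submultiplicative. Neumann series therefore give absolute bounds on the first three derivatives of the metric, and on the constant in (R3), on a ball of absolute radius.

Finally, the SVD retraction of a tangent vector $\eta=U_1\Sigma U_2^T$ is the exponential of $\eta'=U_1\arctan(\Sigma)U_2^T$. Since $0\le t-\arctan t\le\min(t,t^3)$ for $t\ge0$, (R1) holds. ∎

## C Appendix: Proof of Lemma 2

We take $g=-\epsilon e_1$ and $H=T_{l+1}\oplus0$, and build $T_{l+1}$ row by row from $\alpha_1=1$. Here $\sigma=1$, so $\mu_j=\|s_j\|$ and $\mu_1\le\epsilon$.

### C.1 Supporting Lemma

**Lemma 5 (Prescribing the Next Step Length).** *Given $T_j$, $\beta_j>0$ and $\mu>\mu_j$, there is $\alpha_{j+1}$ for which $\mu_{j+1}=\mu$. With $v=\beta_j(T_j+\mu I)^{-1}e_j$, the last entry $t$ of $s_{j+1}$ satisfies*

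$$t\ge\frac{\mu-\mu_j}{1+\|v\|}.$$

*Proof.* Let $u=\epsilon(T_j+\mu I)^{-1}e_1$. Since $\|u\|\le\mu_j<\mu$, there is $t>0$ for which $(u+tv,t)$ has norm $\mu$. The triangle inequality gives the bound on $t$.

Define $\alpha_{j+1}$ by $(\alpha_{j+1}+\mu)t=\beta_j(u_j+tv_j)$. Then $(u+tv,t)$ solves the linear system in Eq. (3). The Schur complement of $T_j+\mu I$ in $T_{j+1}+\mu I$ is $\beta_ju_j/t>0$, so all of Eq. (3) holds. ∎

### C.2 Main Proof

If $l\le6$, put $n=1$ and go directly to Step 3. Otherwise put $n=l-4\ge3$.

**Step 1: rows $2,\dots,n-1$.** Let $h=4\sqrt\nu\le\frac12$, and set

$$\begin{gathered}\beta_1=\delta,\qquad\beta_2=\dots=\beta_{n-1}=1,\\ \alpha_2=1+h-\nu-\delta^2,\qquad\alpha_{i+1}=2-\nu-i\delta^2\quad(2\le i\le n-2).\end{gathered}$$

Fix $2\le j<n$ and write $s_j=(y_1,w_1,\dots,w_{j-1})$ and $\mu=\mu_j$. Let $B$ be $T_j$ without its first row and column. It is a positive semidefinite discrete Laplacian minus a diagonal matrix with entries at most $\nu+l\delta^2$. Hence $B\succeq-2\nu I$.

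This property of $B$ implies

$$\mu<3\nu.\tag{5}$$

Otherwise $B+\mu I\succeq\nu I$, which gives $\|w\|\le\delta y_1/\nu$. The first row of Eq. (3) then gives $y_1\le\epsilon+\delta^2y_1/\nu$, so $y_1\le2\epsilon$. By Eq. (2), $\mu\le2\epsilon+2\epsilon\delta/\nu<\nu$, a contradiction.

Put $w_0=(1-h)w_1+\delta y_1$, $w_j=0$ and $a_i=2+\mu-\nu-i\delta^2\ge1$. The remaining rows of Eq. (3) read

$$a_iw_i=w_{i-1}+w_{i+1}\qquad(1\le i<j).$$

Define $E_i=w_i^2+w_{i+1}^2-a_iw_iw_{i+1}$. The recurrence gives

$$E_i-E_{i-1}=\delta^2w_{i-1}w_i,\qquad\|w\|^2\le\sum_{i=1}^{j-1}a_iw_i^2\le2\sum_{i=1}^{j-1}w_{i-1}w_i .$$

Since $E_{j-1}=w_{j-1}^2=r_j^2$, we obtain

$$r_j^2\ge E_0+\tfrac12\delta^2\|w\|^2,\qquad E_0=(\delta y_1-hw_1)^2+(\nu-\mu)w_0w_1.\tag{6}$$

We consider two cases.

(i) If $\mu\le\nu/2$, then $w_0\ge w_1/2$ gives

$$E_0\ge(\delta y_1-hw_1)^2+(hw_1)^2/64\ge\delta^2y_1^2/65.$$

Since $\mu^2=y_1^2+\|w\|^2$, Eq. (6) yields $r_j^2\ge\delta^2\mu^2/65$.

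(ii) If $\mu>\nu/2$, then $y_1\le\epsilon+\delta\mu\le\mu/4$. Using Eq. (5) and $w_0w_1\le2w_1^2+\delta^2y_1^2$, we have

$$E_0\ge\tfrac12h^2w_1^2-\delta^2y_1^2-2\nu(2w_1^2+\delta^2y_1^2)\ge-2\delta^2y_1^2.$$

Therefore $r_j^2\ge\delta^2(\mu^2-5y_1^2)/2\ge\delta^2\mu^2/4$.

Together with $r_1=\delta\mu_1$, this proves alternative 1 of the lemma for all $j<n$.

**Step 2: row $n$.** Apply Lemma 5 with $\beta_{n-1}=1$ and $\mu=6\nu$. To bound $v$, let $q=1/(1+\sqrt\nu)$ and

$$V=(\delta q^{n-2},\,q^{n-2},\,q^{n-3},\dots,q)\in\mathbb R^{n-1}.$$

For this $\mu$ we have $a_i\ge2+\nu\ge q+q^{-1}$ and $h\ge1-q+\delta^2$. These give $(T_{n-1}+\mu I)V\ge e_{n-1}$ entrywise. The inverse has positive entries, so $0\le v\le V$ and

$$\|v\|^2\le\delta^2+\frac{q^2}{1-q^2}\le\nu^{-1/2}.$$

By Lemma 5 and Eq. (5), the last entry of $s_n$ is at least $\nu^{1/4}\mu_n/4$.

We also have $-6\nu<\alpha_n<2$. The first inequality follows from positive definiteness. If the second failed, the trailing block of $T_n$ would satisfy $B\succeq-2\nu I$, and the proof of Eq. (5) would give $\mu_n<3\nu$.

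**Step 3: rows $n+1,\dots,l$.** For $j=n,\dots,l-1$, apply Lemma 5 with

$$\beta_j=(2\theta+1)\max(\lambda,\mu_j),\qquad\mu_{j+1}=8\beta_j.$$

Here $T_j+\mu_{j+1}I\succeq7\beta_jI$, so $\|v\|\le1/7$. The last entry of $s_{j+1}$ is then at least $\mu_{j+1}/2$, and the last row of Eq. (3) gives $0<\alpha_{j+1}+\mu_{j+1}\le2\beta_j$. There are at most five such rows. Consequently, all these $\beta_j$, $|\alpha_{j+1}|$ and $\mu_{j+1}$ are $\mathcal O(\lambda)$.

For $j=n$, including the case $n=1$, we have $\mu_n\le6\nu$ and

$$r_n\ge\lambda\nu^{1/4}\mu_n/4\ge\delta\mu_n/4,$$

which is alternative 1. For $n<j<l$, we have $r_j\ge(\theta+\frac12)\mu_j^2$ and $\mu_j\ge8\lambda$, which gives alternative 2.

**Step 4: row $l+1$ and repeatability.** Let $y=s_l$, so that $y_l\ge4\lambda$. Set $\alpha_{l+1}=1$ and $\beta=\beta_l=\epsilon/y_l$. Then $r_l=\epsilon$ and $\beta^2\le\epsilon^2/\lambda^2\le\lambda$. Define

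$$b=\frac{e_{l+1}-\beta e_l}{\sqrt{1+\beta^2}},\qquad b'=\frac{e_l+\beta e_{l+1}}{\sqrt{1+\beta^2}}.$$

Let $W$ be spanned by $b'$ and the $e_i$ with $\max(2,l-3)\le i<l$. If $l<5$, add $e_{l+2},\dots,e_6$. Then $\dim W=4$, and we put $Z=W^\perp$.

Let $\mathcal I=\{2,\dots,l-4\}$, which may be empty. Write $T_{\mathcal I}$ and $y_{\mathcal I}$ for the corresponding parts of $T_l$ and $y$, padded with zeros. Set

$$A=e_1e_1^T+bb^T+T_{\mathcal I},\qquad z=-\epsilon e_1-\tfrac12y_{\mathcal I}.$$

Let $J$ exchange $e_1$ and $b$, negate the coordinates in $\mathcal I$, and fix the rest of $Z$. Then $J$ commutes with $A$, and $\|A\|\le4$.

The matrix $H-0\oplus A$ has boundedly many nonzero entries. Each is $\mathcal O(\lambda)$, by Step 3 and the bounds $\delta\le\lambda$ and $\beta^2\le\lambda$.

The rows of Eq. (3) indexed by $\mathcal I$ give $T_{\mathcal I}y_{\mathcal I}=-\mu_ly_{\mathcal I}+\mathcal O(\lambda^2)=\mathcal O(\lambda^2)$. Hence $Az=g+\mathcal O(\lambda^2)$. Next,

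$$y_1=\frac{\epsilon+\beta_1y_2}{1+\mu_l}=\epsilon+\mathcal O(\lambda^2),\qquad\langle y,b\rangle=-\frac{\epsilon}{\sqrt{1+\beta^2}}=-\epsilon+\mathcal O(\lambda^2).$$

It follows that

$$y_Z=\epsilon e_1-\epsilon b+y_{\mathcal I}+\mathcal O(\lambda^2)=Jz-z+\mathcal O(\lambda^2).$$

Also $\|y_W\|\ge\langle y,b'\rangle\ge\lambda$. Finally, Eq. (4) and $\epsilon^2\le\lambda^3$ give $0<m(0)-m(y)\le C\lambda^3$. ∎

## D Appendix: Proof of Lemma 3

### D.1 Supporting Results

We use two published results.

*Assouad's embedding* [3, Proposition 4.4]. For $0<a<1$ and an integer $d>1/a$, the interval $[0,1]$ with the metric $|t-t'|^a$ embeds bi-Lipschitzly in $\mathbb R^d$. Taking $a=1/3$ and rescaling, we obtain $\zeta:[0,1]\to\mathbb R^4$ with $|\zeta|\le1/(4\Gamma)$ and

$$c|t-t'|^{1/3}\le|\zeta(t)-\zeta(t')|\le C|t-t'|^{1/3}.\tag{7}$$

*Whitney's extension theorem* [19, Chapter VI, Theorem 4]. Suppose that $\varphi$ is defined on a finite set $E\subset\mathbb R^4$, with $|\varphi|\le M$ and $|\varphi(p)-\varphi(p')|\le M|p-p'|^3$. Then $\varphi$ has a $C^{2,1}$ extension to $\mathbb R^4$ whose first two derivatives vanish on $E$. Its $C^{2,1}$ norm is at most an absolute multiple of $M$.

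### D.2 Main Proof

Identify $W\oplus Z$ with $\mathbb R^4\times\mathbb R^{D-4}$.

**The points.** Put $z_k=J^kz$, $p_k=\zeta(t_k)$ and $x_k=(p_k,z_k)$, where $t_0=0$. Given $t_k\le1/2$, let $t'$ be the first later time at which $d(t)=\zeta(t)-p_k$ has length $2\|y_W\|$. By Eq. (7), it exists and $t'-t_k\le C\lambda^3$.

For $t\in[t_k,t']$, properties (R2), (R3) and Definition 3 give

$$\bigl\|v\bigl(x_k,(\zeta(t),z_{k+1})\bigr)\bigr\|_{x_k}^2-\|y\|^2=\langle d(t),Q_0(p_k)d(t)\rangle-\|y_W\|^2+\mathcal O(\lambda^3).$$

For small $\lambda$, the left side is negative at $t_k$ and positive at $t'$. Let $t_{k+1}$ be a zero between them. Writing $v_k=v(x_k,x_{k+1})$, we have

$$\|v_k\|_{x_k}=\|y\|,\qquad|Q_0(p_k)^{1/2}(p_{k+1}-p_k)|=\|y_W\|+\mathcal O(\lambda^2).$$

Thus $t_{k+1}-t_k\asymp\lambda^3$. We stop at the first $K$ with $t_K>1/2$. Then $K\asymp\lambda^{-3}$ and

$$|p_i-p_k|\ge c\lambda|i-k|^{1/3}.\tag{8}$$

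**The isometries.** Choose an orthogonal map $O_k$ of $\mathbb R^4$ that takes $y_W$ to a positive multiple of $Q_0(p_k)^{1/2}(p_{k+1}-p_k)$. The map

$$U'=Q_0(p_k)^{-1/2}O_k\oplus J^k$$

is an isometry for the metric $Q(p_k,0)$, and $U'y=v_k+\mathcal O(\lambda^2)$.

Since $Q(x_k)=Q(p_k,0)+\mathcal O(\lambda)$, the map $U''=U'(U'^TQ(x_k)U')^{-1/2}$ is an isometry for $Q(x_k)$ within $\mathcal O(\lambda)$ of $U'$. The vectors $U''y$ and $v_k$ have the same length $\|y\|\ge\lambda$ and differ by $\mathcal O(\lambda^2)$. Composing $U''$ with a plane rotation by an angle $\mathcal O(\lambda)$ gives an isometry $U_k=U'+\mathcal O(\lambda)$ with $U_ky=v_k$.

**The function.** Let $\Delta=m(0)-m(y)$. By Eq. (8), the values $\varphi(p_k)=-k\Delta$ meet the hypotheses of Whitney's theorem with $M=C$. Using the extension, define

$$F(p,z')=\varphi(p)+\tfrac12\langle z',Az'\rangle.$$

As $J$ commutes with $A$, we have $F(x_k)-F(x_{k+1})=\Delta$. The first two coordinate derivatives of $F$ at $x_k$ are $(0,Az_k)$ and $0\oplus A$.

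Since $\|g\|=\mathcal O(\lambda)$, the first coordinate derivative required by the lemma is

$$U_k^{-T}g=(0,Az_k)+\mathcal O(\lambda^2).$$

The required second derivative is $U_k^{-T}HU_k^{-1}$ plus a Christoffel term of size $\mathcal O(\|g\|)$, so it equals $0\oplus A+\mathcal O(\lambda)$. Both discrepancies are removed by adding a quadratic polynomial $P_k(x-x_k)$. It has no constant term, a linear part of norm $\mathcal O(\lambda^2)$ and a quadratic part of norm $\mathcal O(\lambda)$.

Let $\psi$ be a fixed radial cutoff that equals one near the origin and is supported in the unit ball. Let $\chi$ be a product of radial cutoffs that equals one for $|p|,|z'|\le1/(3\Gamma)$ and is supported in $|p|,|z'|\le1/(2\Gamma)$. Set

$$f(x)=\chi(x)F(x)+\sum_{k<K}\psi\!\left(\frac{x-x_k}{c'\lambda}\right)P_k(x-x_k),$$

extended by zero outside the chart.

By Eq. (8), the summands have disjoint supports for a small constant $c'$. Their $i$-th derivatives are $\mathcal O(\lambda^{3-i})$ for $i\le3$. Radial cutoffs have derivative bounds independent of $D$, so $f$ has a bounded $C^{2,1}$ norm in the chart. By (R2), the Christoffel map and its derivative are bounded as well. Hence $f\in\mathcal F_C$. ∎

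## E Appendix: Proof of Lemma 4

Eq. (3) gives

$$\|g\|\le(\|H\|+\mu_j)\|s_j\|,\qquad\sigma\|s_j\|^2\le\|g\|+\|H\|\|s_j\|.$$

Hence

$$c\epsilon\le c\|g\|\le\|s_j\|\le C.\tag{9}$$

The model has a Lipschitz gradient on bounded sets, and $\nabla m(s_j)\in\mathcal K_{j+1}$. Comparing $s_{j+1}$ with a gradient step from $s_j$ gives

$$m(s_j)-m(s_{j+1})\ge c\,r_j^2.\tag{10}$$

Now let $i\le j$, $s=s_j$ and $M=T_j+\mu_jI$. Choose a constant $\Lambda\ge\|M\|$, and put

$$u=s-(I-M/\Lambda)^is.$$

Since $Ms=-g$, we have $u\in\mathcal K_i$. Since $0\preceq M\preceq\Lambda I$, we have $\|u\|\le\|s\|$. Using $x(1-x)^{2i}\le1/(2i)$ on $[0,1]$,

$$\begin{aligned}m(u)-m(s)&=\tfrac12\langle u-s,M(u-s)\rangle+\tfrac{\mu_j}2(\|s\|^2-\|u\|^2)+\tfrac\sigma3(\|u\|^3-\|s\|^3)\\&\le\left(\frac\Lambda{4i}+\frac{\mu_j}2\right)\|s\|^2.\end{aligned}$$

Take $i=\lceil1/\epsilon\rceil$. As $m(s_i)\le m(u)$, Eqs. (9) and (10) yield

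$$\sum_{k=i}^{j-1}r_k^2\le C\|s_j\|^3\qquad(i\le j\le l).\tag{11}$$

Group the indices $k\in[i,l]$ according to $\|s_k\|\in(t/2,t]$, where $t=2^{-a}\|s_l\|$ and $a=0,1,\dots$. By monotonicity, every index belongs to a group. By Eq. (9), nonempty groups have $c\epsilon\le t\le C$. If a group has $n_t$ members, Eq. (11) at its last index gives

$$(n_t-1)\min r_k^2\le Ct^3,$$

where the minimum is over the group.

If Test A keeps failing, then $r_k\ge c\epsilon t$, so $n_t\le Ct/\epsilon^2$. Summing over the groups gives

$$l\le\lceil1/\epsilon\rceil+C\|s_l\|/\epsilon^2\le C'\|s_l\|/\epsilon^2.$$

If Test B keeps failing, then $r_k\ge ct^2$, so $n_t\le C/t$. Summing over $t\ge c\epsilon$ gives $l\le C/\epsilon$. ∎

## F Appendix: Theorems 1 and 2, Corollary 1 and Proposition 1

### F.1 Upper Bounds

Consider iterations with $\|G_k\|>\epsilon$, and write $t=\|\eta_k\|$ and $\Delta_k=m_k(0)-m_k(\eta_k)$.

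**The regularization weight is bounded.** Every Krylov subspace contains $G_k$, and $\|H_k\|\le2L$. A step of length $\min\{\epsilon/(4L),\sqrt{\epsilon/\sigma_k}\}$ along $-G_k$ therefore shows that

$$\Delta_k\ge m_k(0)-m_k(s_1)\ge c\min\{\epsilon^2,\epsilon^{3/2}\sigma_k^{-1/2}\}.\tag{12}$$

If $\sigma_k$ exceeds a large constant, Eq. (1) and Condition 1 give

$$f(R_{x_k}(\eta_k))-m_k(\eta_k)\le L\epsilon^{4/3}t+L\epsilon^{2/3}t^2-\tfrac{\sigma_k}6t^3\le C\epsilon^2\sigma_k^{-1/2}.$$

The ratio of this bound to $\Delta_k$ is at most $C\max(\sigma_k^{-1/2},\epsilon^{1/2})$. It is below $1-\tau$ for large $\sigma_k$ and small $\epsilon$, and the iteration is then successful. Hence $c\le\sigma_k\le C$ throughout.

A failure multiplies $\sigma_k$ by $\gamma$, and a success divides it by at most $\gamma$. So failures outnumber successes by at most $C$.

**Decrease in a successful iteration.** Suppose that iteration $k$ is successful and $\|G_{k+1}\|>\epsilon$. With $r=\|\nabla m_k(\eta_k)\|$, Eq. (1) gives

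$$\epsilon<\|G_{k+1}\|\le r+2L\epsilon^{4/3}+L\epsilon^{2/3}t+Ct^2.\tag{13}$$

If the solver stopped through a zero residual or through any of the tests, then $r\le\max(Ct^2,\epsilon/2)$. For Test A this uses Eq. (9). Eq. (13) now forces $t\ge c\sqrt\epsilon$, and Eq. (4) gives $\Delta_k\ge c\epsilon^{3/2}$.

Otherwise the solver was stopped by the cap alone, which is impossible for $l=D$. Eq. (12) still gives $\Delta_k\ge c\epsilon^2$, and we can say more:

- Under Test A, Lemma 4 and Eq. (4) give $\Delta_k\ge c\,l^3\epsilon^6$.
- Under Test B, Lemma 4 excludes this case when $l>C/\epsilon$.
- Under the test of Proposition 1, Eqs. (10) and (12) give $\Delta_k\ge c\,l\epsilon^2$.

The sum of $\tau\Delta_k$ over the successful iterations is at most $2L$. This proves all the upper bounds in Theorems 1 and 2, and Proposition 1.

### F.2 Lower Bounds

Dividing $f$, $\sigma_0$, $\epsilon_\sigma$, $\theta$ and the tolerance by the same number does not change the iterates. So we may assume $\epsilon_\sigma=1$. It suffices to construct runs whose gradient norms are at least $\epsilon$, since we can take $\epsilon$ to be twice the tolerance. We first treat $\sigma_0=1$.

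**The bound $\epsilon^{-3/2}$.** Take $g=-\epsilon e_1$ and $H=0$. Every version of the solver returns $y=\sqrt\epsilon\,e_1$. This step is repeatable at scale $\sqrt\epsilon$, with $e_1\in W$, $A=0$, $J=I$ and $z=0$.

**The other bounds.** Apply Lemma 2 with the following choices. We take $\theta=1$ when Test B is not used.

| Solver | Range of $l$ | $\nu$ | $\delta$ |
|---|---|---|---|
| Test A | $l\le\epsilon^{-3/2}$ | $81\max(\epsilon,l\epsilon^2)$ | $9\epsilon$ |
| Test B | $l\le1/((55\theta)^2\nu)$ | $(16+220\theta)\epsilon$ | $55\theta\nu$ |
| No test | any | $16\epsilon$ | $\min(\epsilon,\sqrt{\nu/l})$ |

In each row $\delta=\mathcal O(\epsilon)$ and $\lambda\nu^{1/4}\ge\epsilon^{11/12}$. The other inequalities in Eq. (2) follow by substitution, so Eq. (2) holds for small $\epsilon$.

In the first row, both alternatives of Lemma 2 give $r_j\ge\epsilon\|s_j\|$ for $j<l$, so Test A fails. In the second row, both give $r_j>\theta\|s_j\|^2$, so Test B fails. Hence the solver returns $y=s_l$ in all three cases. The scale is $\lambda\asymp\max(\epsilon^{2/3},l\epsilon^2)$ in the first row and $\lambda=\epsilon^{2/3}$ in the others.

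**The run.** Take $f$ from Lemma 3 and use exact derivatives. The solver commutes with isometries, so it returns $U_ky$ at $x_k$. The actual decrease equals the model decrease. Every iteration is therefore successful, and $\sigma_k$ remains equal to one. The algorithm visits $x_0,\dots,x_{K-1}$ with gradient norm $\epsilon$, where $K\ge c\lambda^{-3}$. These are the claimed bounds.

**General $\sigma_0$.** After $k_0=\max(1,\lceil\log_\gamma\sigma_0\rceil)$ successful iterations, the weight equals one. We prepend $k_0$ such iterations.

Choose equally spaced points $x_{-k_0},\dots,x_{-1}$ on a segment with $z=0$ and $0.6/\Gamma\le|p|\le0.9/\Gamma$, where $f$ vanishes. Let $v_i=v(x_i,x_{i+1})$, and let $\sigma^{(i)}$ be the weight after $i+k_0$ successes. By (R1) and (R3), $\|v_i\|\asymp1$.

At $x_i$, prescribe a zero Riemannian Hessian, the gradient $-\sigma^{(i)}\|v_i\|v_i$, and the value $f(x_{i+1})+\frac23\sigma^{(i)}\|v_i\|^3$. Cutoffs of a constant radius realize these data within $\mathcal F_C$. The solver returns $v_i$, and the step is accepted. Started at $x_{-k_0}$, the algorithm thus arrives at $x_0$ with weight one. This completes the proof of Theorems 1 and 2. ∎

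### F.3 Proof of Corollary 1

Use the instance for Test A, which has $\lambda\asymp\epsilon^{2/3}$ in the stated range of $l$. With any larger cap, the algorithm reaches $x_0$ as before.

In Step 4 of Appendix C we have $T_{\mathcal I}\succeq-\mu_lI$, and hence $H\succeq e_1e_1^T-C\lambda I$. For every weight $\sigma\ge1$, it follows that

$$m(\eta)-m(0)\ge-\tfrac12\epsilon^2-C\lambda\|\eta\|^2+\tfrac13\|\eta\|^3.$$

So every step tried at $x_0$ has length $\mathcal O(\lambda)$.

Since $r_{l+1}=0$, a solver with a larger cap returns a step that passes Test A. Its residual is therefore $\mathcal O(\lambda^2)$. By Appendix F.1, a step is accepted after at most $C$ trials. By Eq. (1), the new gradient has norm $\mathcal O(\lambda^2)=\mathcal O(\epsilon^{4/3})$, which is below the tolerance. ∎

It remains to verify the claim in Section 4.2 about the assumptions of [12]. The step $y=s_l$ minimizes the model over a subspace containing $g$, so it satisfies the Cauchy condition. By Eq. (3), it also satisfies the two relations of Assumption 3:

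$$\langle g,y\rangle+\langle y,Hy\rangle+\|y\|^3=0,\qquad\langle y,Hy\rangle+\|y\|^3\ge0.$$

Moreover, $\langle y,Hy\rangle=\epsilon y_1-\mu_l^3\le-\frac12\mu_l\|y\|^2$, while $\lambda_{\min}(H)\ge-C\mu_l$. Thus $y$ is itself an eigenstep with a constant quality factor, and Eq. (4) supplies the required decrease of at least $\mu_l^3/6$.
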